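\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\Gb}{\overline G}
\newcommand{\kirc}{\kappa_{\mathrm{IRC}}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\sloppy
\title{\LARGE \bf The Exact Limit on Integral Gain in Robust LTI Digital Control of Negative Imaginary Systems: Application to Integral Resonant Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discrete-time negative imaginary (NI) plants with a known bound on the DC gain and a known low-frequency band that is free of resonances, in the sense of a disc condition on the frequency response. We find in closed form the supremum of the integral gain over all finite-dimensional linear time-invariant (LTI) controllers that stabilize every such plant. A discrete-time integral resonant controller in parallel with an integrator comes within a factor $\sqrt2$ of this supremum, and the factor is sharp under fast sampling. For single-input collocated structures with arbitrary modal damping and natural frequencies between $\omega_0$ and the Nyquist frequency, the supremal velocity constant tends to $\sqrt{8/27}\,\omega_0$ as the sampling rate grows. If only the undamped structures have to be stabilized, the supremal acceleration constant tends to $(\omega_0/2)^2$.
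\end{abstract}

\section{INTRODUCTION}

The feedback loop of a positioning stage has to damp the structural modes, and it has to supply low-frequency gain against loads and drift. The second task is commonly measured by the integral gain. Its inverse is the error accumulated after a unit step load \cite{astrom}. Its product with the DC gain of the plant is the velocity constant $K_v$, and a ramp is tracked with a time lag $1/K_v$. With a plain integrator, a mode of frequency $\omega_0$ and damping ratio $\zeta$ imposes $K_v<2\zeta\omega_0$. Nanopositioners are therefore often given an integral resonant controller (IRC) \cite{aphale} in addition to the integrator \cite{fleming,namavar}.

The robustness of the IRC is explained by negative imaginary (NI) systems theory \cite{lanzon}, which applies to structures with collocated force inputs and position outputs. A discrete-time NI property that is inherited under zero-order hold (ZOH) sampling was defined in \cite{zoh}. On this basis, Shi, Khodabakhshi, Biswas, Petersen and Moheimani \cite{source} constructed a discrete-time IRC. They proved that it stabilizes every minimal NI plant whose DC gain obeys a known bound, and they tested it with a step load on a nanopositioner. Their controller removes the ringing caused by the load. It has no integral action, so the offset remains. We ask how much integral action a digital controller can have if it is to keep a guarantee of this kind.

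The closest earlier results concern one controller structure, or stability alone. In \cite{namavar}, the IRC and its outer integral loop are analyzed for a known second-order continuous-time model. The converse theorems in \cite{khong} characterize continuous-time controllers that stabilize whole classes of NI plants. The digital designs in \cite{higs,multihigs} prove stability with hybrid integrator-gain elements. In robotics, a long-standing design rule keeps the servo frequency below half the lowest structural frequency \cite{paul}. We know of no sharp bound on the integral gain for NI plants that covers digital controllers of every order.

This article gives such a bound for finite-dimensional linear time-invariant (LTI) controllers. Besides a bound $\Gb$ on the DC gain, the designer is given a number $\nu$ that specifies a low-frequency band without resonances (Definition~\ref{def:class}). We show that the supremum of the robustly stabilizing integral gains is $\kappa(\nu)\Gb^{-1}$, where
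\begin{equation}\label{eq:kappa}
\kappa(\nu)=\frac{2}{\nu^2}\left[(1+\nu^2)^{2/3}-1\right]^{3/2}.
\end{equation}
Since $\kappa(\nu)\to0$ as $\nu\to0$, the information used in \cite{source} permits no integral gain by itself. We then solve the same problem for the controller of \cite{source}, with parameters proportional to $\Gb^{\pm1}$, in parallel with an integrator. No controller of any order improves on it by a factor $\sqrt2$, and this factor is approached as $\nu\to0$.

We also transfer these results to single-input structures with arbitrary modal damping and natural frequencies between $\omega_0$ and the Nyquist frequency. Under fast sampling, the supremal $K_v$ tends to about $0.544\,\omega_0$ over all controllers and to about $0.385\,\omega_0$ for the IRC with an integrator. If the structures are known to be undamped, a double integrator is admissible, and its exact limit gives a precise form of the half-resonance rule.

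Several ingredients are classical. Bounding a robust gain by a conformal map and Schwarz's lemma is the method of \cite{tannenbaum,kt}. Masses and springs are used as worst-case test systems in \cite{hogan}. The conflict between sampling and passive stiffness is known from haptics \cite{schenkel}. The new step is one conformal map that handles uncertain mass, stiffness and damping together, and whose extremal function can be approached by controllers that work for any number of modes.

Section~\ref{sec:pre} recalls the NI framework and defines the plant class. Section~\ref{sec:main} proves the limit (\ref{eq:kappa}), and Section~\ref{sec:irc} compares the IRC with it. Sampled structures and the nanopositioner are treated in Section~\ref{sec:struct}. Section~\ref{sec:con} concludes.

Notation: $X^*$ is the conjugate transpose of $X$, and $\He X=(X+X^*)/2$. Inequalities between Hermitian matrices refer to definiteness. $\mathbb C_+$ is the open right half-plane. Logarithms and arguments are principal values.

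\section{PRELIMINARIES}\label{sec:pre}
\subsection{Discrete-time NI systems and integral resonant control}

A \emph{plant} is a minimal system
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,
\end{equation}
with $u_k,y_k\in\mathbb R^p$ and $\det(I-A)\ne0$. Its transfer matrix is $G(z)$.

\begin{definition}\cite{zoh}
The plant is NI if there is a storage function $V(x)=\frac12x^TPx$, $P>0$, such that for all $x_k$ and $u_k$,
\begin{equation}\label{eq:diss}
V(x_{k+1})-V(x_k)\le u_k^T(y_{k+1}-y_k).
\end{equation}
\end{definition}

As in the stability proof of \cite{source}, the storage function is taken to be quadratic. Inequality (\ref{eq:diss}) expresses passivity of $(A,B,C(A-I),CB)$, a minimal realization of $(z-1)G(z)$. The discrete positive real lemma therefore gives the following test.

\begin{lemma}\label{lem:pr}\cite{hitz}
The plant is NI if and only if $(z-1)G(z)$ is analytic and $\He[(z-1)G(z)]\ge0$ in $|z|>1$.
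\end{lemma}

A \emph{controller} is a finite-dimensional real LTI system with a proper transfer matrix $F(z)$, connected as $u=Fy$. It \emph{stabilizes} the plant if all closed-loop eigenvalues lie in $|z|<1$. The discrete-time IRC is
\begin{equation}\label{eq:irc}
F(z)=z[zI-(I+\Gamma D)]^{-1}\Gamma ,\qquad \Gamma>0.
\end{equation}
By \cite[Theorem 1]{source}, it stabilizes an NI plant whenever
\begin{equation}\label{eq:srccond}
-2\Gamma^{-1}<D<-G(1).
\end{equation}

The \emph{integral gain} of a controller is $K_I=\lim_{z\to1}(1-z)F(z)$, when this limit exists. Suppose that $p=1$, $K_I>0$ and the loop is stable. Then a unit step added to the plant input, from rest, gives $\sum_ky_k=1/K_I$. The velocity constant at sampling period $h$ is $G(1)K_I/h$.

\subsection{Plants without low-frequency resonances}

We use the variable $w=(z-1)/(z+1)$. It takes $|z|>1$ to $\mathbb C_+$, the points $z=1,\infty,-1$ to $w=0,1,\infty$, and $z=e^{j\theta}$ to $w=j\omega$ with $\omega=\tan(\theta/2)$. For a plant $G$ and a scalar controller $f$, let
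\begin{equation*}
\widehat G(w)=\frac{G(z)}{1-w},\qquad \widehat f(w)=(1-w)f(z).
\end{equation*}
Then $\widehat G\widehat f=Gf$ and $(z-1)G(z)=2w\widehat G(w)$.

\begin{definition}\label{def:class}
Let $\Gb>0$ and $\nu>0$. The class $\mathcal N(\Gb,\nu)$ consists of the NI plants with $G(1)>0$ such that, for $0\le\omega<\nu$, $\widehat G$ has no pole at $j\omega$ and
\begin{equation}\label{eq:disc}
\Big(1-\frac{\omega^2}{\nu^2}\Big)\widehat G(j\omega)^*\,\Gb^{-1}\widehat G(j\omega)\le\He\widehat G(j\omega).
\end{equation}
\end{definition}

At $\omega=0$, (\ref{eq:disc}) is the DC gain bound $G(1)\le\Gb$. By continuity, each NI plant with $0<G(1)<\Gb$ lies in $\mathcal N(\Gb,\nu)$ for some $\nu$. For $p=1$, (\ref{eq:disc}) places $\widehat G(j\omega)$ in the disc whose diameter joins $0$ to $\Gb/(1-\omega^2/\nu^2)$, the response of an undamped mode resonating at $\nu$. Section~\ref{sec:struct} shows that $\nu=\omega_0h/2$ covers sampled single-input structures with natural frequencies in $[\omega_0,\pi/h)$.

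In all proofs we take $\Gb=I$. This is achieved by replacing $G$ with $\Gb^{-1/2}G\Gb^{-1/2}$ and $F$ with $\Gb^{1/2}F\Gb^{1/2}$. By Lemma~\ref{lem:pr}, $\mathcal N(I,\nu)$ is closed under multiplication by $\epsilon\in(0,1]$, and it contains the test plants
\begin{equation}\label{eq:test}
\widehat G(w)=\frac{S}{1+\alpha+cw+mw^2},
\end{equation}
where $0<S\le I$, $\alpha\ge0$, $c\ge0$ and $0<m\le\nu^{-2}$. With a scalar controller $f$ we associate
\begin{equation}\label{eq:Psi}
E(w)=1-\widehat f(w),\qquad \Psi(w)=E(w)+\frac{w^2}{\nu^2}.
\end{equation}
A rational $f$ is proper exactly when $E(1)=1$. This interpolation condition is the source of all the limits below.

\section{THE LIMIT ON ROBUST INTEGRAL GAIN}\label{sec:main}

We first bound $\Psi$ for a controller that has no unstable closed-loop poles with the test plants. For $\rho\in\{3/2,2\}$, let
\begin{equation*}
\tau_\rho=(1+\nu^2)^{1/\rho}-1\in(0,\nu^2).
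\end{equation*}

\begin{lemma}\label{lem:key}
Let $E$ be real rational and analytic in $\mathbb C_+$, with $E(1)=1$, and let $\Psi=E+w^2/\nu^2$. Consider the following conditions, each required for all $w\in\mathbb C_+$:
\begin{enumerate}
\item[(i)] $E(w)+\alpha+mw^2\ne0$ for $\alpha\ge0$, $0<m\le\nu^{-2}$;
\item[(ii)] $\Psi(w)+\alpha+cw\ne0$ for $\alpha\ge0$, $c\ge0$.
\end{enumerate}
If (i) holds, then for $\rho=2$ the following limit exists and satisfies
\begin{equation}\label{eq:key}
0\le\lim_{x\downarrow0}x^{2\rho-2}\Psi(x)\le\tau_\rho^{\rho}/\nu^2.
\end{equation}
If (i) and (ii) hold, the same is true for $\rho=3/2$, and the upper bound is then strict.
\end{lemma}
\begin{IEEEproof}
By (i) with $m=\nu^{-2}$, $\Psi$ omits $(-\infty,0]$. Hence
\begin{equation*}
L(w)=\log\Psi(w)-2\log w+2\log\nu
\end{equation*}
is analytic in $\mathbb C_+$, real on the real axis, and satisfies $|\im L|<2\pi$. Suppose (ii) also holds and $0\le\arg w<\pi/2$. Then $\arg\Psi(w)>\arg w-\pi$, so that $-\pi-\arg w<\im L<\pi$. By conjugate symmetry, $|\im L|<3\pi/2$ throughout $\mathbb C_+$. Thus $|\im L|<\rho\pi$ in both cases.

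Next, $e^L=1+\nu^2E/w^2$ omits $[0,1)$. Indeed, $e^L=1-m\nu^2$ is equivalent to $E+mw^2=0$, which (i) excludes. Define
\begin{equation*}
\Xi=e^{L/\rho}-1.
\end{equation*}
If $\Xi(w)$ is real, then $L(w)$ is real because $|\im L|<\rho\pi$. In that case $e^{L(w)}\ge1$ and $\Xi(w)\ge0$. So $\Xi$ omits $(-\infty,0)$. Since $\Xi(1)=\tau_\rho>0$, the open mapping theorem shows that it omits $0$ as well.

It follows that $Z=\sqrt\Xi$ is analytic with positive real part in $\mathbb C_+$, and is real on the real axis. Every such function has the representation \cite{cauer}
\begin{equation*}
Z(w)=\int_{[0,\infty]}\frac{w(1+t)}{w^2+t}\,d\mu(t),
\end{equation*}
where $\mu\ge0$ is a finite measure and the integrand equals $w$ at $t=\infty$. The mass of $\mu$ is $Z(1)=\sqrt{\tau_\rho}$. For $0<x\le1$ we have $x^2(1+t)/(x^2+t)\le1$, so dominated convergence gives $xZ(x)\to\mu(\{0\})$ as $x\downarrow0$. Therefore
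\begin{equation*}
x^{2\rho-2}\Psi(x)=\frac{\big(x^2+x^2Z(x)^2\big)^\rho}{\nu^2}\to\frac{\mu(\{0\})^{2\rho}}{\nu^2},
\end{equation*}
which proves (\ref{eq:key}). Equality on the right requires $Z=\sqrt{\tau_\rho}/w$. For $\rho=3/2$ this gives $\Psi=(w^2+\tau_\rho)^{3/2}/(\nu^2w)$, which is not rational.
\end{IEEEproof}

The next lemma is a stability test for the whole class, with no restriction on the order of the plant.

\begin{lemma}\label{lem:stab}
Let $f$ be a proper real rational function with a simple pole at $z=1$ and all other poles in $|z|<1$. Suppose that $k_I=\lim_{z\to1}(1-z)f(z)>0$ and $f(-1)>0$. Suppose also that each $\omega>0$ satisfies at least one of the conditions
\begin{equation}\label{eq:alt}
\im\Psi(j\omega)>0;\qquad \omega<\nu\ \text{ and }\ \re\Psi(j\omega)>0.
\end{equation}
Then a minimal realization of $f\Gb^{-1}$ stabilizes every plant in $\mathcal N(\Gb,\nu)$.
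\end{lemma}
\begin{IEEEproof}
For $w=j\omega\ne0$ we have
\begin{equation}\label{eq:sign}
\re\frac{f(z)}{z-1}=-\frac{\im\Psi(j\omega)}{2\omega}.
\end{equation}
The left-hand side is thus negative for $|\omega|\ge\nu$. It is also negative at $z=-1$, where it equals $-f(-1)/2$.

\emph{Step 1: no plant in the class gives an eigenvalue with $|z|=1$.} Suppose that $z$ is one, with $\im z\ge0$. Let $u,y\in\mathbb C^p$ be the plant input and output that belong to an eigenvector. It suffices to show that $u=y=0$, since both realizations are observable.

If $z=1$, write $f=f_1/f_2$ with coprime polynomials. Then $f_2(1)u=f_1(1)y$ gives $y=0$, and $y=G(1)u$ gives $u=0$.

If $z\ne1$, then $u=f(z)y$. Apply (\ref{eq:diss}) to the real and imaginary parts of the eigenvector and add the results. As $|z|=1$, the storage terms cancel, leaving
\begin{equation*}
0\le\re[(z-1)u^*y]=|z-1|^2\|y\|^2\re\frac{f(z)}{z-1}.
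\end{equation*}
Hence $y=0$ if $z=-1$ or if the first condition in (\ref{eq:alt}) holds. Under the second condition, $y=\widehat G\widehat fy$. Evaluating (\ref{eq:disc}) on the vector $\widehat fy$ gives $\re\Psi(j\omega)\|y\|^2\le0$, so again $y=0$.

\emph{Step 2: no plant in the class gives an eigenvalue with $|z|>1$.} Suppose that $G$ does. By Step 1 and continuity, so does $\epsilon G$, realized as $(A,B,\epsilon C)$, for every $\epsilon\in(0,1]$. Hence there are $\epsilon_i\to0$, $|z_i|>1$ and unit vectors $v_i$ with
\begin{equation}\label{eq:root}
\epsilon_if(z_i)\,v_i^*G(z_i)v_i=1.
\end{equation}
Along a subsequence, $v_i\to v$ and $z_i\to z_*$, where $z_*$ is an open-loop pole on the unit circle.

By (\ref{eq:root}) and Lemma~\ref{lem:pr}, $\re[f(z_i)/(z_i-1)]\ge0$. If $z_*\ne1$, then $z_*$ is a pole of $G$, so it equals $-1$ or corresponds to $|\omega|\ge\nu$. This contradicts the sign found after (\ref{eq:sign}). If $z_*=1$, then (\ref{eq:root}) gives
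\begin{equation*}
(z_i-1)/\epsilon_i\to-k_I\,v^*G(1)v<0.
\end{equation*}
Thus $|z_i|<1$ for large $i$, which is also a contradiction.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Let $\Gb>0$ and $\nu>0$, and let $\kappa$ be given by (\ref{eq:kappa}).
\begin{enumerate}
\item[(a)] Suppose a controller $F$ stabilizes every plant in $\mathcal N(\Gb,\nu)$. Then for each real $v\ne0$, the following limit exists and satisfies
\begin{equation*}
0\le\lim_{z\to1}(1-z)\,v^TF(z)v<\kappa(\nu)\,v^T\Gb^{-1}v.
\end{equation*}
In particular, $0\le\He K_I<\kappa(\nu)\Gb^{-1}$ whenever $K_I$ exists, as it always does for $p=1$.
\item[(b)] For each $k_I\in(0,\kappa(\nu))$, there is a controller with $K_I=k_I\Gb^{-1}$ that stabilizes every plant in $\mathcal N(\Gb,\nu)$. It can be taken to be the sum of an integrator and a finite impulse response filter.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) Let $\|v\|=1$ and $f=v^TFv$. Realize (\ref{eq:test}) by $p$ copies of a scalar system followed by the gain $S$. The closed-loop state matrix is continuous in $S$. It therefore has no eigenvalue in $|z|>1$ for any $0\le S\le I$, including singular $S$.

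Taking $S=0$ shows that the controller has no eigenvalue in $|z|>1$. Hence $\det(I-GF)\ne0$ there for all these $S$. For $S=vv^T$, this reads
\begin{equation*}
E(w)+\alpha+cw+mw^2\ne0,\qquad w\in\mathbb C_+,
\end{equation*}
where the point $w=1$ is covered by $E(1)=1$. Both conditions of Lemma~\ref{lem:key} hold. Since $(1-z)f(z)=-2w\widehat f(w)/(1-w)^2$ and $f$ is rational,
\begin{equation}\label{eq:kI}
\lim_{z\to1}(1-z)f(z)=\lim_{x\downarrow0}2x\Psi(x).
\end{equation}
The claim follows because $2\tau_{3/2}^{3/2}/\nu^2=\kappa(\nu)$.

(b) We approximate the extremal function of Lemma~\ref{lem:key}. Let $\tau=\tau_{3/2}$, $0<\delta<\tau$ and
\begin{equation}\label{eq:M}
M(w)=w^2+\delta w+\tau-\delta.
\end{equation}
In the variable $q=1/z$,
\begin{equation*}
\frac{M(w)}{(1+w)^2}=\frac{(1-q)^2+\delta(1-q^2)+(\tau-\delta)(1+q)^2}{4}.
\end{equation*}
This polynomial has no zero in $|q|\le1$, because $M$ is Hurwitz and the value at $q=-1$ is $1$. Let $R(q)$ be its $3/2$ power, positive on $[-1,1]$. Then $R$ is analytic near the closed unit disc, $R(0)=(1+\nu^2)/8$ and $R(-1)=1$.

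Let $R_N$ be the Taylor polynomial of $R$ of degree $N$, corrected by a multiple of $q$ so that $R_N(-1)=1$. Then $R_N(0)=R(0)$, and $R_N\to R$ in $C^1$ on the unit circle. Define $f$ through (\ref{eq:Psi}) by
\begin{equation*}
\Psi(w)=\frac{(1+w)^3R_N(q)}{\nu^2w}.
\end{equation*}
As $\Psi(1)=1+\nu^{-2}$, $f$ is proper. As $\Psi=w^2/\nu^2+O(w)$ at infinity, $f$ is finite at $z=-1$. Its only possible poles are $z=0$ and a simple pole at $z=1$. By (\ref{eq:kI}), its integral gain tends to $2(\tau-\delta)^{3/2}/\nu^2$ as $N\to\infty$.

We now check the remaining hypotheses of Lemma~\ref{lem:stab}. At $z=e^{j\theta}$, $0<\theta<\pi$, a phase of $\Psi$ is $\phi+\arg(R_N/R)$, where
\begin{equation*}
\phi=\tfrac32\arg M(j\omega)-\tfrac\pi2.
\end{equation*}
The angle $\arg M(j\omega)$ lies in $(0,\pi)$. It behaves as $\delta\omega/(\tau-\delta)$ for small $\omega$ and as $\pi-\delta/\omega$ for large $\omega$. So for some $\eta\in(0,\pi/4)$,
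\begin{equation*}
-\tfrac\pi2+2\eta\sin\theta\le\phi\le\pi-2\eta\sin\theta .
\end{equation*}
Moreover, $\phi>\pi/4$ for $\omega\ge\nu$, because $\tau<\nu^2$. The ratio $R_N/R$ tends to $1$ in $C^1$ and is real at $q=\pm1$. Hence $|\arg(R_N/R)|\le\eta\sin\theta$ for large $N$. The phase of $\Psi$ then lies in $(-\pi/2,\pi-\eta\sin\theta]$ and is positive for $\omega\ge\nu$. This gives (\ref{eq:alt}).

As $\omega\to\infty$, we have $\Psi(j\omega)\sim-\omega^2/\nu^2$ and $\sin\theta\sim2/\omega$. Thus (\ref{eq:sign}) gives
\begin{equation*}
f(-1)=\lim_{\omega\to\infty}\frac{\im\Psi(j\omega)}{\omega}\ge\frac{2\eta}{\nu^2}>0.
\end{equation*}
By Lemma~\ref{lem:stab}, $fI$ stabilizes the class. Its integral gain exceeds the prescribed $k_I$ if $\delta$ is small and $N$ is then taken large. Finally, $f$ may be scaled down, since the class is closed under multiplication by $\epsilon\in(0,1]$.
\end{IEEEproof}

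\begin{remark}
We have $\kappa(\nu)=2\nu\sqrt{8/27}\,(1+O(\nu^2))$. A controller with the guarantee of \cite{source} stabilizes all NI plants with $0<G(1)\le\Gb$, so (a) applies to it for every $\nu>0$. For $p=1$, such a controller has no pole at $z=1$, whatever its order. The lack of integral action in (\ref{eq:irc}) thus cannot be remedied by an LTI controller without more information about the plant.
\end{remark}

\section{INTEGRAL RESONANT CONTROL WITH AN INTEGRATOR}\label{sec:irc}

We take the IRC (\ref{eq:irc}) with $\Gamma=\gamma\Gb^{-1}$ and $D=-d\Gb$, and connect an integrator in parallel:
\begin{equation}\label{eq:irci}
F(z)=\left[\frac{\gamma z}{z-1+\gamma d}-\frac{k_Iz}{z-1}\right]\Gb^{-1}.
\end{equation}
We assume throughout that
\begin{equation}\label{eq:range}
d>1,\qquad 0<\gamma d<2,\qquad k_I>0.
\end{equation}
The first two conditions are (\ref{eq:srccond}) at $G(1)=\Gb$. Put $b=\gamma d/(2-\gamma d)$ and
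\begin{equation*}
Q(t)=d\,(1-t/\nu^2)(t+b^2)-b^2(1+t).
\end{equation*}
This concave quadratic has $Q(0)>0>Q(\nu^2)$. It therefore has exactly one positive root $t_0$, and $t_0<\nu^2$.

\begin{theorem}\label{thm:irc}
Under (\ref{eq:range}), a minimal realization of (\ref{eq:irci}) stabilizes every plant in $\mathcal N(\Gb,\nu)$ if and only if
\begin{equation}\label{eq:k0}
k_I<k_0:=\frac{2bt_0}{d(t_0+b^2)}.
\end{equation}
The supremum of $k_0$ over $\gamma$ and $d$ is
\begin{equation*}
\kirc(\nu)=2\sqrt{(1-r_*)(1-3r_*)},\quad r_*=\frac{2}{3+\sqrt{9+8\nu^2}}.
\end{equation*}
Furthermore, $\kappa(\nu)<\sqrt2\,\kirc(\nu)$ for all $\nu>0$, and $\kappa(\nu)/\kirc(\nu)\to\sqrt2$ as $\nu\to0$.
\end{theorem}
\begin{IEEEproof}
The scalar factor $f$ in (\ref{eq:irci}) satisfies
\begin{equation*}
\widehat f(w)=(1-w^2)\left[\frac{b}{d(w+b)}-\frac{k_I}{2w}\right].
\end{equation*}
With $t=\omega^2$, it follows that
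\begin{align}
\re\Psi(j\omega)&=\frac{Q(t)}{d(t+b^2)},\label{eq:reirc}\\
\im\Psi(j\omega)&=\frac{1+t}{2\omega}\left[\frac{2bt}{d(t+b^2)}-k_I\right].\label{eq:imirc}
\end{align}
If $k_I<k_0$, then (\ref{eq:reirc}) is positive for $t<t_0$ and (\ref{eq:imirc}) is positive for $t\ge t_0$. Also, $f(-1)=b/d-k_I/2>0$. Lemma~\ref{lem:stab} gives stability. If $k_I\ge k_0$, then at $\omega=\sqrt{t_0}$ we have $\Psi(j\omega)=-jc\omega$ for some $c\ge0$. The test plant (\ref{eq:test}) with this $c$ and with $S=I$, $\alpha=0$, $m=\nu^{-2}$ then gives a closed-loop eigenvalue on the unit circle.

To maximize $k_0$, let $r=(1-t_0/\nu^2)/(1+t_0)$. Then
\begin{equation*}
t_0=\frac{\nu^2(1-r)}{1+r\nu^2},\qquad \frac{b^2}{t_0+b^2}=dr,
\end{equation*}
where the second identity is $Q(t_0)=0$. Every pair with $0<r<1$ and $1<d<1/r$ arises from admissible parameters. Substitution gives $k_0^2=4t_0r(1/d-r)$. Letting $d\downarrow1$, we obtain
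\begin{equation}\label{eq:max}
\kirc^2=\max_{0<r<1}4t_0r(1-r)=\max_{0<r<1}\frac{4\nu^2r(1-r)^2}{1+r\nu^2}.
\end{equation}
The only stationary point solves $2\nu^2r^2+3r=1$, so it is $r_*$. There $1+r\nu^2=(1-r)/(2r)$, and the maximum is $8\nu^2r_*^2(1-r_*)=4(1-3r_*)(1-r_*)$.

For the comparison, let $\ell=(1+\nu^2)^{1/3}$ and $r=1/(\ell^2+\ell+1)$. Then $t_0=\ell^2-1$, and (\ref{eq:max}) and (\ref{eq:kappa}) give
\begin{equation*}
\kirc^2\ge4t_0r^2\ell(\ell+1),\qquad \kappa^2=4t_0r^2(\ell+1)^2.
\end{equation*}
Thus $\kappa^2/\kirc^2\le1+1/\ell<2$. Finally, (\ref{eq:max}) gives $\kirc=2\nu\sqrt{4/27}\,(1+O(\nu^2))$, so the ratio $\kappa/\kirc$ tends to $\sqrt2$.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:irc} adds a third step to the tuning procedure of \cite{source}. After $D$ and $\Gamma$ have been selected, (\ref{eq:k0}) gives the exact range of the integral gain. Both $k_0$ and $\kappa$ are stability limits, so a design with robustness margins must stay below them.
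\end{remark}

\section{SAMPLED FLEXIBLE STRUCTURES}\label{sec:struct}

We now express the limits in physical terms, for $p=1$. Fix $g>0$, $\omega_0>0$ and a sampling period $h$ with $\theta_0=\omega_0h<\pi$. Let $\mathcal S$ be the set of ZOH samples of the finite sums
\begin{equation}\label{eq:modal}
\sum_i\frac{g_i\omega_i^2}{s^2+2\zeta_i\omega_is+\omega_i^2},
\end{equation}
where $g_i>0$, $\sum_ig_i\le g$, $\zeta_i\ge0$ and $\omega_0\le\omega_i<\pi/h$. These plants are NI \cite{zoh}. Sampling preserves minimality, since all modes lie below the Nyquist frequency. We set $\Gb=g$, and $g=1$ in the proofs.

\subsection{Structures with arbitrary modal damping}

\begin{lemma}\label{lem:mode}
Let $H(z)$ be the ZOH sample of one mode with unit DC gain, damping ratio $\zeta\ge0$ and natural frequency $\theta/h$, $0<\theta<\pi$. Then $\widehat H=H/(1-w)$ satisfies
\begin{equation}\label{eq:mode}
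\frac1{\widehat H(w)}=1+cw+\frac{mw^2}{1+\beta w},
\end{equation}
where $c,m,\beta$ are real and continuous in $(\theta,\zeta)$, and
\begin{equation*}
\cot^2(\theta/2)\le m\le4/\theta^2,\qquad 0\le\beta\le1.
\end{equation*}
For $\zeta=0$, we have $c=\beta=0$ and $m=\cot^2(\theta/2)$. For fixed $\theta$, $c\to\infty$ as $\zeta\to\infty$.
\end{lemma}
\begin{IEEEproof}
Let $\lambda_1+\lambda_2=2\zeta\theta$, $\lambda_1\lambda_2=\theta^2$ and $\Lambda_i=\coth(\lambda_i/2)$. We assume $\lambda_1\ne\lambda_2$, as the remaining case follows by continuity. The ZOH sample of $\lambda_i/(sh+\lambda_i)$, divided by $1-w$, is $1/(1+\Lambda_iw)$. Partial fractions give
\begin{equation*}
\widehat H=\frac{1+\beta w}{(1+\Lambda_1w)(1+\Lambda_2w)},\quad \beta=\frac{\lambda_2\Lambda_2-\lambda_1\Lambda_1}{\lambda_2-\lambda_1}.
\end{equation*}
Hence (\ref{eq:mode}) holds with $c=\Lambda_1+\Lambda_2-\beta$ and $m=(\Lambda_1-\beta)(\Lambda_2-\beta)=J^2$, where $J=\theta(\Lambda_1-\Lambda_2)/(\lambda_2-\lambda_1)$. The symmetric sum $\coth(\lambda/2)=\sum_{n\in\mathbb Z}2/(\lambda+2\pi jn)$ yields
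\begin{equation*}
J=\frac2\theta-4\theta\sum_{n\ge1}\re\frac1{4\pi^2n^2-\theta^2-4\pi jn\zeta\theta}.
\end{equation*}
Each summand is positive and is largest at $\zeta=0$, where $J=\cot(\theta/2)$. This proves the bounds on $m$.

If the $\lambda_i$ are real, $\beta$ is a difference quotient of $\lambda\coth(\lambda/2)$. The derivative of this function is $(\sinh\lambda-\lambda)/(\cosh\lambda-1)\in(0,1)$. If $\lambda_{1,2}=\sigma\pm j\vartheta$, put $\chi=\sin\vartheta/\vartheta\in(0,1)$. Then
\begin{equation*}
\beta=\frac{\sinh\sigma-\sigma\chi}{\cosh\sigma-\cos\vartheta}\ge0,
\end{equation*}
and $\beta\le1$ because $e^{-\sigma}+\sigma\chi\ge\chi\ge\cos\vartheta$. For $\zeta=0$, we have $\sigma=0$ and $\Lambda_1+\Lambda_2=0$. As $\zeta\to\infty$, the smaller root tends to $0$, so $c\to\infty$.
\end{IEEEproof}

Let $K_v^*$ be the supremum of $gK_I/h$ over the controllers that stabilize every plant in $\mathcal S$. Let $K_v^{\mathrm{IRC}}$ be the same supremum over those of the form (\ref{eq:irci}), (\ref{eq:range}).

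\begin{theorem}\label{thm:phys}
Let $\nu_-=\theta_0/2$, $\nu_0=\tan(\theta_0/2)$ and $\nu_+=\nu_0\sqrt{1+\nu_0^2}$. Every controller that stabilizes all of $\mathcal S$ has a finite integral gain, and
\begin{align*}
\kappa(\nu_-)&\le hK_v^*\le\kappa(\nu_+),\\
\kirc(\nu_-)&\le hK_v^{\mathrm{IRC}}\le\kirc(\nu_+).
\end{align*}
The upper bounds remain valid if only the single-mode plants in $\mathcal S$ have to be stabilized. As $\theta_0\to0$,
\begin{equation*}
\frac{K_v^*}{\omega_0}=\sqrt{\frac8{27}}+O(\theta_0^2),\quad \frac{K_v^{\mathrm{IRC}}}{\omega_0}=\sqrt{\frac4{27}}+O(\theta_0^2).
\end{equation*}
\end{theorem}
\begin{IEEEproof}
For a mode with $\theta_0\le\theta<\pi$ and a given $\omega\ge0$, write $\Delta=1/\widehat H(j\omega)$. The NI property gives $\im\Delta\ge0$, and $\Delta\ne0$ when $\zeta>0$. By Lemma~\ref{lem:mode},
\begin{equation}\label{eq:redelta}
\re\Delta=1-\frac{m\omega^2}{1+\beta^2\omega^2}\ge1-\frac{\omega^2}{\nu_-^2}.
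\end{equation}
So for $\omega<\nu_-$, each mode lies in the disc (\ref{eq:disc}) with $\nu=\nu_-$. This disc is convex and contains $0$, whence $\mathcal S\subset\mathcal N(1,\nu_-)$. The lower bounds follow from Theorems~\ref{thm:main} and~\ref{thm:irc}.

For the upper bounds, let $f$ stabilize all single-mode plants in $\mathcal S$, and form $\Psi$ with $\nu=\nu_+$. The test plants (\ref{eq:test}) with $c=0$ are samples of undamped modes in $\mathcal S$. As in the proof of Theorem~\ref{thm:main}(a), $E$ is therefore analytic in $\mathbb C_+$ and satisfies condition (i) of Lemma~\ref{lem:key}. We claim that for all but finitely many $\omega>0$,
\begin{equation}\label{eq:quadrant}
\re\Psi(j\omega)\ge0\quad\text{or}\quad\im\Psi(j\omega)>0.
\end{equation}
Note that $f\not\equiv0$. Let $\omega\ne\nu_0$ be such that $\xi=\widehat f(j\omega)$ is finite and nonzero, and suppose that (\ref{eq:quadrant}) fails. Then $\re\xi>1-\omega^2/\nu_+^2$ and $\im\xi\ge0$. It suffices to find a mode with $\Delta=\epsilon\xi$ for some $\epsilon\in(0,1]$, because the plant $\epsilon H$ then gives a closed-loop eigenvalue on the unit circle.

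If $\omega>\nu_0$, then $\Delta=0$ at $(\theta,\zeta)=(2\arctan\omega,0)$. Move $(\theta,\zeta)$ along a small semicircle about this point, within $\zeta\ge0$. Then $\Delta$ passes from the positive to the negative real axis through the closed upper half-plane, with $0<|\Delta|\le|\xi|$. It meets the ray through $\xi$, as required.

If $\omega<\nu_0$, then $\re\xi>0$. Fix $\theta=\theta_0$ and increase $\zeta$ from $0$ to $\infty$. By Lemma~\ref{lem:mode}, $\arg\Delta$ starts at $0$ and tends to $\pi/2$, so it takes the value $\arg\xi$. Since $m\ge\nu_0^{-2}$ and $\beta\le1$, the equality in (\ref{eq:redelta}) gives $\re\Delta\le1-\omega^2/\nu_+^2<\re\xi$. Thus $\epsilon<1$, and the claim is proved.

The function $\arg\Psi(w)-\arg w+\pi$ is bounded and harmonic in the open first quadrant. It equals $\pi$ on the real axis. By (\ref{eq:quadrant}), it has nonnegative limits at all but finitely many points of the imaginary axis. The maximum principle for bounded harmonic functions shows that it is positive in the quadrant. With conjugate symmetry, this gives condition (ii) of Lemma~\ref{lem:key}, and (\ref{eq:kI}) yields $0\le K_I<\kappa(\nu_+)$.

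Now let $f$ have the form (\ref{eq:irci}), and compute $t_0$ and $k_0$ with $\nu=\nu_+$. If $k_I>k_0$, then (\ref{eq:reirc}) and (\ref{eq:imirc}) are both negative for $t$ slightly above $t_0$. This contradicts (\ref{eq:quadrant}), so $k_I\le\kirc(\nu_+)$. The expansions follow from $2\nu_\pm=\theta_0(1+O(\theta_0^2))$.
\end{IEEEproof}

\begin{remark}
An ideal analog controller is not subject to this limit. Let $F(s)=-k_I(1/s+2s/\omega_0^2)$, which combines integral and velocity feedback. With one mode of (\ref{eq:modal}), the characteristic polynomial is
\begin{equation*}
\frac{s^3}{\omega_i^2}+\Big(\frac{2\zeta_i}{\omega_i}+\frac{2g_ik_I}{\omega_0^2}\Big)s^2+s+g_ik_I.
\end{equation*}
By Routh's test, it is Hurwitz for every $k_I>0$. If $gk_I>\sqrt{8/27}\,\omega_0$, however, Theorem~\ref{thm:phys} shows that for all small $h$, every LTI discretization with the same velocity constant fails to stabilize one of these modes. This supports the argument made in \cite{source} for designing directly in discrete time.
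\end{remark}

\subsection{Undamped structures}

Theorem~\ref{thm:phys} allows heavily damped modes, as does \cite[Theorem 1]{source}. If damping is excluded, a second integrator becomes admissible. The relevant figure is then the acceleration constant
\begin{equation*}
K_a=-\frac{g}{h^2}\lim_{z\to1}(z-1)^2F(z).
\end{equation*}
For a plant with DC gain $g$, the low-frequency asymptote of the loop gain has unit magnitude at the frequency $\sqrt{K_a}$.

\begin{theorem}\label{thm:undamped}
Consider the controllers that stabilize every plant in $\mathcal S$ with all $\zeta_i=0$. Each has a finite $K_a\ge0$, and
\begin{equation*}
\sup\sqrt{K_a}=\frac2h\tan\frac{\omega_0h}{4}.
\end{equation*}
This value tends to $\omega_0/2$ as $h\to0$.
\end{theorem}
\begin{IEEEproof}
Take $\nu=\tan(\theta_0/2)$. The test plants with $c=0$ are among the plants to be stabilized, so Lemma~\ref{lem:key} applies with $\rho=2$. Since $\tau_2=\sec(\theta_0/2)-1$,
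\begin{equation*}
0\le h^2K_a=\lim_{x\downarrow0}4x^2\Psi(x)\le\frac{4\tau_2^2}{\nu^2}=4\tan^2\frac{\theta_0}4.
\end{equation*}

For sharpness, take $M$ from (\ref{eq:M}) with $\tau=\tau_2$. Put $\tau'=\tau-\delta$, and define $f$ by $\Psi=M^2/(\nu^2w^2)$. Then $f$ is proper, its only pole is a double pole at $z=1$, and $f(-1)=2\delta/\nu^2>0$. Also, $h^2K_a=4\tau'^2/\nu^2$, which tends to the bound as $\delta\to0$. On the imaginary axis,
\begin{equation*}
\nu^2\Psi(j\omega)=\big(\delta+j(\omega-\tau'/\omega)\big)^2,
\end{equation*}
so $\im\Psi(j\omega)>0$ for $\omega\ge\nu$. By Lemma~\ref{lem:mode}, the undamped plants belong to $\mathcal N(1,\nu)$ and $\widehat G$ is even. The proof of Lemma~\ref{lem:stab} now applies with two changes.

In Step 1, let $0<\omega<\nu$ and $y\ne0$. Then $\widehat f(j\omega)=1/\widehat G(j\omega)$ is real, which forces $\omega^2=\tau'$. At this frequency $\re\Psi>0$, and the original argument gives a contradiction.

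In Step 2, let $z_*=1$. Since $\widehat G$ is even, (\ref{eq:root}) becomes
\begin{equation*}
w_i^2=-\epsilon_ic_0\big(1+2\delta w_i/\tau'+O(w_i^2)\big),
\end{equation*}
with $c_0=G(1)\tau'^2/\nu^2>0$. It follows that
\begin{equation*}
w_i=\pm j\sqrt{\epsilon_ic_0}-\epsilon_ic_0\delta/\tau'+O(\epsilon_i^{3/2}).
\end{equation*}
Hence $\re w_i<0$ for large $i$, contrary to $|z_i|>1$.
\end{IEEEproof}

\subsection{A high-speed nanopositioner}

The stage in \cite{source} has its first resonance at $14.86\,\mathrm{kHz}$ and is sampled at $1.25\,\mathrm{MHz}$, so that $\theta_0\approx0.0747$. For the class $\mathcal S$ with these data, Theorem~\ref{thm:phys} gives, in $\mathrm s^{-1}$,
\begin{align*}
5.08\times10^4&<K_v^*<5.09\times10^4,\\
3.59\times10^4&<K_v^{\mathrm{IRC}}<3.60\times10^4.
\end{align*}
Thus every LTI error-feedback loop that is stable for the whole class lags a ramp by more than $19.6\,\mu\mathrm s$. The IRC with an integrator can approach about $27.8\,\mu\mathrm s$. As $h\to0$, $K_v^*$ tends to about $5.082\times10^4\,\mathrm s^{-1}$, so a faster processor does not relax the limit. These figures are computed for the ideal collocated model. The measured response in \cite{source} has additional phase lag, which is not represented in $\mathcal S$.

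\section{CONCLUSION}\label{sec:con}

We have found the exact limit on the integral gain of a finite-dimensional LTI digital controller that stabilizes all NI plants with a given DC gain bound and a given resonance-free band. The discrete-time IRC with a parallel integrator is within a factor $\sqrt2$ of this limit, and no smaller factor holds for all bands. For single-input structures with arbitrary modal damping and modes up to the Nyquist frequency, the velocity constant remains bounded by a multiple of the lowest natural frequency however fast the sampling is. The upper bounds use undamped modes of unknown frequency. They do not cover plant classes with a known positive lower bound on the damping, nor time-varying or nonlinear controllers.

\begin{thebibliography}{99}

\bibitem{astrom} K. J. \AA str\"om, H. Panagopoulos, and T. H\"agglund, ``Design of PI controllers based on non-convex optimization,'' \emph{Automatica}, vol. 34, no. 5, pp. 585--601, 1998.

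\bibitem{aphale} S. S. Aphale, A. J. Fleming, and S. O. R. Moheimani, ``Integral resonant control of collocated smart structures,'' \emph{Smart Mater. Struct.}, vol. 16, no. 2, pp. 439--446, 2007.

\bibitem{fleming} A. J. Fleming, S. S. Aphale, and S. O. R. Moheimani, ``A new method for robust damping and tracking control of scanning probe microscope positioning stages,'' \emph{IEEE Trans. Nanotechnol.}, vol. 9, no. 4, pp. 438--448, 2010.

\bibitem{namavar} M. Namavar, A. J. Fleming, M. Aleyaasin, K. Nakkeeran, and S. S. Aphale, ``An analytical approach to integral resonant control of second-order systems,'' \emph{IEEE/ASME Trans. Mechatronics}, vol. 19, no. 2, pp. 651--659, 2014.

\bibitem{lanzon} A. Lanzon and I. R. Petersen, ``Stability robustness of a feedback interconnection of systems with negative imaginary frequency response,'' \emph{IEEE Trans. Autom. Control}, vol. 53, no. 4, pp. 1042--1046, 2008.

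\bibitem{zoh} K. Shi, I. R. Petersen, and I. G. Vladimirov, ``Discrete-time negative imaginary systems from ZOH sampling,'' arXiv:2312.05419, 2023.

\bibitem{source} K. Shi, E. Khodabakhshi, P. Biswas, I. R. Petersen, and S. O. R. Moheimani, ``Discrete-time integral resonant control of negative imaginary systems: Application to a high-speed nanopositioner,'' arXiv:2406.16263, 2024.

\bibitem{khong} S. Z. Khong, D. Zhao, and A. Lanzon, ``Converse negative imaginary theorems,'' arXiv:2306.02016, 2023.

\bibitem{higs} K. Shi and I. R. Petersen, ``Digital control of negative imaginary systems: A discrete-time hybrid integrator-gain system approach,'' arXiv:2403.16046, 2024.

\bibitem{multihigs} K. Shi, D. Dadkhah, I. R. Petersen, and S. O. R. Moheimani, ``Digital control of negative imaginary systems using discrete-time multi-HIGS: Application to a dual-stage MEMS force sensor,'' arXiv:2604.10176, 2026.

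\bibitem{paul} R. P. Paul, \emph{Robot Manipulators: Mathematics, Programming, and Control}. Cambridge, MA: MIT Press, 1981.

\bibitem{tannenbaum} A. Tannenbaum, ``Feedback stabilization of linear dynamical plants with uncertainty in the gain factor,'' \emph{Int. J. Control}, vol. 32, no. 1, pp. 1--16, 1980.

\bibitem{kt} P. P. Khargonekar and A. Tannenbaum, ``Non-Euclidean metrics and the robust stabilization of systems with parameter uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol. 30, no. 10, pp. 1005--1013, 1985.

\bibitem{hogan} J. E. Colgate and N. Hogan, ``Robust control of dynamically interacting systems,'' \emph{Int. J. Control}, vol. 48, no. 1, pp. 65--88, 1988.

\bibitem{schenkel} J. E. Colgate and G. G. Schenkel, ``Passivity of a class of sampled-data systems: Application to haptic interfaces,'' \emph{J. Robot. Syst.}, vol. 14, no. 1, pp. 37--47, 1997.

\bibitem{hitz} L. Hitz and B. D. O. Anderson, ``Discrete positive-real functions and their application to system stability,'' \emph{Proc. IEE}, vol. 116, pp. 153--155, 1969.

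\bibitem{cauer} W. Cauer, ``The Poisson integral for functions with positive real part,'' \emph{Bull. Amer. Math. Soc.}, vol. 38, pp. 713--717, 1932.

\end{thebibliography}

\end{document}
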